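# A sharp lower bound for the mean-variance frontier of discounted wealth when exit can coincide with price jumps

Claude

*Autonomous unpublished manuscript*

Dear editor,

Mean-variance portfolio selection goes back to Markowitz [1]. Zhou and Li [2] solved a continuous-time version by linear quadratic control, and Lim [3] allowed prices to jump. Following Blanchet-Scalliet et al. [4], Yu [5] and Lv et al. [6] added a random exit time to models with continuous prices. They described it by the conditional probability $F(t)$ that exit has occurred by time $t$. Wang and Wu [7] combined jumps with random exit and expressed the efficient frontier through $F$ and the market coefficients. In their example, a larger exit density raises the minimal variance.

However, once prices jump, $F$ no longer determines the frontier. Exit can coincide with a price jump even when $F$ is smooth and deterministic, so the variance formula of [7] needs an additional hypothesis. In this letter we keep the assumptions of [7] and find how far the true frontier of discounted wealth can move. For deterministic data we obtain its exact range (Theorem 2). Our main result (Theorem 3) allows random coefficients. It gives the best possible lower bound on the variance in terms of bounds on the market price of risk, the exit probability and the jump intensity. In the market attaining this bound, random exit gives a strictly better frontier than no exit.

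The closest earlier results concern optional stopping. Nikeghbali and Yor [8] proved that, when all martingales are continuous, a random time with monotone $F$ preserves the means of bounded martingales. Aksamit and Li [9] showed that this fails in a Poisson filtration, with a discontinuous $F$. Theorem 4 gives the sharp size of the failure, relative to the variance, for continuous $F$. Our preliminary Theorem 1 specializes known theory, namely the thin-thick decomposition [10] and the multiplicative construction of random times [11, 12]. Kharroubi et al. [13] studied hedging with a price jump at the horizon, but there the horizon is a stopping time of the market filtration, which the assumptions of [7] exclude.

***Formulation.*** On $(\Omega,\mathcal A,\mathbf P)$, let $W$ be a $d$-dimensional Brownian motion with filtration $\mathbb F$. Given $W$, let $N_1,\dots,N_n$ be independent Poisson processes with $\mathbb F$-predictable intensities $\lambda_j$. Put $M=N-\int_0^\cdot\lambda\,dt$, and let $\mathbb G=\{\mathcal G_t\}$ be the augmented filtration of $(W,N)$. A portfolio $\pi$ is admissible if it is $\mathbb G$-predictable and $\mathbb E\int_0^T|\pi|^2dt<\infty$. Its wealth satisfies

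$$dx=(rx+\pi'b)\,dt+\pi'\sigma\,dW+\pi'\theta\,dM,\qquad x(0)=x_0. \tag{1}$$

Write $\theta^j$ for the $j$-th column of $\theta$, and set

$$\Sigma=\sigma\sigma'+\sum_j\lambda_j\theta^j(\theta^j)',\qquad \kappa^2=b'\Sigma^{-1}b,\qquad \lambda_*=\sum_{j:\,\theta^j\ne0}\lambda_j .$$

Thus $\kappa$ is the market price of risk and $\lambda_*$ is the intensity of price jumps. The exit time $\tau$ is a positive $\mathcal A$-measurable random variable. Put $\bar\tau=\tau\wedge T$ and $F(t)=\mathbf P(\tau\le t\mid\mathcal G_t)$. The assumptions are those of [7].

**Assumption 1.** The coefficients $r,b,\sigma,\theta,\lambda$ are predictable and bounded. For some $\delta>0$, $\lambda_j\ge\delta$ and $\Sigma\ge\delta I$.

**Assumption 2.** $F(t)=\int_0^ta(s)\,ds$, where $a\ge0$ is bounded and $\mathbb F$-predictable.

**Assumption 3.** $F(T)\le1-\varepsilon$ for some $\varepsilon>0$.

The problem is to minimize $\operatorname{Var}x(\bar\tau)$ subject to $\mathbb Ex(\bar\tau)=z$. In [7], the mean and variance are replaced by

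$$J_1(\pi)=\mathbb E\Big[\int_0^Tax\,dt+(1-F(T))x(T)\Big],$$

$$J_{\rm MV}(\pi)=\mathbb E\Big[\int_0^Ta(x-z)^2dt+(1-F(T))(x(T)-z)^2\Big].$$

***Exit times compatible with F.*** We first identify what $F$ leaves open. Let

$$\mathcal K(t)=\{k\in[0,F(t)]^n:\ \lambda(t)'k\le a(t)\}.$$

Theorems 1–4 are proved in Appendices A–D, respectively.

**Theorem 1.** Let Assumptions 1–3 hold.

(i) There is a $\mathbb G$-predictable process $k(t)\in\mathcal K(t)$, unique $dt\otimes d\mathbf P$-a.e., such that

$$\mathbb EY(\bar\tau)=\mathbb E\Big[\int_0^TY(a-\lambda'k)\,dt+\int_0^TY\,k'dN+(1-F(T))Y(T)\Big] \tag{2}$$

for every optional process $Y$ with $\mathbb E\sup|Y|<\infty$.

(ii) Every $\mathbb G$-predictable $k(t)\in\mathcal K(t)$ arises from an exit time with the same $F$, after an independent uniform variable is added to the probability space.

At a jump of $N_j$, the conditional probabilities that exit is earlier, simultaneous or later are $F-k_j$, $k_j$ and $1-F$. One may think of a common shock that moves prices, forces exit, and is followed by a calmer market. Formula (2) gives

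$$\mathbb Ex(\bar\tau)=J_1(\pi)+\mathbb E\int_0^T\sum_j\lambda_jk_j\,\pi'\theta^j\,dt,$$

$$\mathbb E(x(\bar\tau)-z)^2=J_{\rm MV}(\pi)+\mathbb E\int_0^T\sum_j\lambda_jk_j\big[2(x-z)\pi'\theta^j+(\pi'\theta^j)^2\big]dt. \tag{3}$$

If the first correction vanishes for every $\pi$, then $\sum_j\lambda_jk_j\theta^j=0$, and the second reduces to its quadratic part. Hence both vanish for every $\pi$ if and only if $k_j\theta^j=0$ a.e. for all $j$. This is the hypothesis needed to read the functionals of [7] as a mean and a variance. It holds, with $k=0$, if $\mathbf P(\tau\le t\mid\mathcal G_T)=F(t)$ for all $t$.

***Feasibility and the frontier.*** Until the final example, wealth is measured in units of the bond. Discounting $x$ and $\pi$ preserves admissibility and turns (1) into the same equation with $r=0$. Define

$$L_\tau=\inf_\pi\mathbb E\,x(\bar\tau)^2\qquad\text{for }x_0=1.$$

The following relation is standard.

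**Proposition 1.** If $L_\tau=1$, only $z=x_0$ is feasible. If $L_\tau<1$, every $z$ is feasible and the infimum of the variance is $\frac{L_\tau}{1-L_\tau}(z-x_0)^2$.

*Proof.* The gains $\xi=x(\bar\tau)-x_0$ form a linear space that does not depend on $x_0$. For $\xi\ne0$, put $s=\min_c\mathbb E(1+c\xi)^2=\operatorname{Var}\xi/\mathbb E\xi^2$. Then $s<1$ exactly when $\mathbb E\xi\ne0$, and in that case $\operatorname{Var}\xi/(\mathbb E\xi)^2=s/(1-s)$. Take the infimum over $\xi$. ∎

***Related Riccati equations.*** For $Q>0$ and $k\in\mathcal K(t)$, put

$$B=Qb+\sum_j\lambda_jk_j\theta^j,\qquad S=Q\Sigma+\sum_j\lambda_jk_j\theta^j(\theta^j)',\qquad H(t,Q,k)=B'S^{-1}B.$$

**Theorem 2.** Let Assumptions 1–3 hold, with $b,\sigma,\theta,\lambda,a$ deterministic. The equations

$$\dot Q_-=\max_{k\in\mathcal K(t)}H(t,Q_-,k)-a,\qquad \dot Q_+=\min_{k\in\mathcal K(t)}H(t,Q_+,k)-a,$$

with $Q_\pm(T)=1-F(T)$, have unique positive solutions. As $\tau$ ranges over all exit times with conditional distribution $F$, on extensions of the probability space, the values of $L_\tau$ fill exactly $[Q_-(0),Q_+(0)]$. This interval is a single point if and only if $a(t)\theta(t)=0$ a.e.

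Thus, for deterministic data, the frontier is undetermined whenever exit and price jumps are possible during the same period.

***The sharp lower bound.*** Fix $K\ge0$, $0<q<1$ and $\ell>0$. Consider all models in which, almost surely,

$$\int_0^T\kappa^2dt\le K,\qquad F(T)\le q,\qquad\int_0^T\lambda_*\,dt\le\ell. \tag{4}$$

For $u,v\ge0$ and $0<\beta<1$, define

$$g_{u,v}(\beta)=\min\Big\{\beta,\ \inf_{0\le w<1}\frac{\beta(1-w)^2+uw^2+v}{1-w^2+\beta(1-w)^2}\Big\}, \tag{5}$$

$$L(K,q,\ell)=(1-q)e^{-K}\exp\sup_{u,v\ge0}\Big\{\int_0^q\frac{g_{u,v}(\beta)}{\beta(1-\beta)}\,d\beta-uK-v\ell\Big\}. \tag{6}$$

**Theorem 3.** Write $L=L(K,q,\ell)$.

(i) Under Assumptions 1–3 and (4), $L_\tau\ge L$. Hence the discounted wealth of every admissible portfolio satisfies

$$\operatorname{Var}x(\bar\tau)\ge\frac{L}{1-L}\big(\mathbb Ex(\bar\tau)-x_0\big)^2 .$$

(ii) For every $(K,q,\ell)$, there is a model satisfying these hypotheses in which equality is attained at every target mean. It has one risky asset, one Brownian motion, one Poisson process, deterministic coefficients and exit density, and an equivalent martingale measure.

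(iii) We have

$$L(0,q,\ell)=\sqrt{1-q^2+q^2e^{-2\ell}},\qquad e^{-K-q\ell}\le L(K,q,\ell)\le e^{-K}L(0,q,\ell)<e^{-K}.$$

(iv) If in addition $k=0$ in (i), then $L_\tau\ge e^{-K}$.

The value $e^{-K}$ is that of a deterministic market with $\int_0^T\kappa^2dt=K$ and no exit. By (iv), exit that avoids the jumps cannot improve on it. By (ii) and (iii), exit at jumps can. Moreover, $L\to e^{-K-\ell}$ as $q\uparrow1$. In this limit, one expected price jump is worth as much as one unit of $\int\kappa^2dt$.

For $K=0$, the limit $\ell\to\infty$ gives a bound that holds in every filtration.

**Theorem 4.** Let $\mathbb G$ be any filtration satisfying the usual conditions. Let $\tau>0$ be a random time for which $F$ is continuous and nondecreasing, with $F(T)\le q<1$. Every square integrable martingale $X$ with constant $X(0)$ satisfies

$$\big(\mathbb EX(\bar\tau)-X(0)\big)^2\le\Big(\frac1{\sqrt{1-q^2}}-1\Big)\operatorname{Var}X(\bar\tau).$$

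The constant is optimal, even for deterministic $F$.

***An example.*** We return to undiscounted wealth and take the data behind Figure 1 of [7]: $r=0.1$, stock drift $0.3$, $\sigma=\theta=0.5$, $T=1$ and $a=0.5$. The intensity is not specified there, so we take $\lambda=1$. Then $b=0.7$ and $\kappa^2=0.98$.

Let $x_0=0$. As in Proposition 1, the frontier is $z^2\rho/(1-\rho)$, where $\rho=\inf_\pi\mathbb E(x(\bar\tau)-1)^2$. In the notation of [7], Theorem 4 there gives $\rho$ the value

$$\tfrac12p(0)h(0)^2+\Delta\ \ge\ \tfrac12p(0)h(0)^2=\frac{(\mathbb Ee^{-0.88\bar\tau})^2}{\mathbb Ee^{-0.78\bar\tau}}>0.505 .$$

The predicted minimal variance therefore exceeds $1.02z^2$ for $z\ne0$.

Now take the exit time with $k(t)=F(t)=t/2$. Put $Y(t)=x(t)-e^{-r(1-t)}$ and $\pi(t)=-1.4Y(t-)$. Then $\mathbb EY(t)^2=e^{-0.2-0.78t}$, and each jump multiplies $Y$ by $0.3$. By (2),

$$\mathbb EY(\bar\tau)^2=e^{-0.2}\Big(\mathbb Ee^{-0.78\bar\tau}-0.455\int_0^1te^{-0.78t}dt\Big)<0.36 .$$

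Since $\|1-e^{-r(1-\bar\tau)}\|_2\le0.1/\sqrt6$, the triangle inequality gives $\rho<0.411$. The true minimal variance is below $0.70z^2$, with the same market and the same $F$.

## Appendix A. Proof of Theorem 1

Let $A$ be the dual optional projection of $\mathbf 1_{\{\tau\le t\}}$. We use the following standard facts, recalled in [9, 10].

- For optional $Y$ with $\mathbb E\sup|Y|<\infty$, $\mathbb E[Y(\tau);\tau\le T]=\mathbb E\int_0^TY\,dA$.
- $A-F$ is a martingale starting at zero.
- At stopping times $\eta\le T$, $\Delta A(\eta)=\mathbf P(\tau=\eta\mid\mathcal G_\eta)$ and $F(\eta)=\mathbf P(\tau\le\eta\mid\mathcal G_\eta)$.

In particular,

$$0\le\Delta A\le F. \tag{7}$$

We also use that every local martingale in the filtration of $(W,N)$ is a constant plus stochastic integrals against $W$ and $M$ [14, Chapter III].

(i) The martingale $A-F$ has finite variation, so it has no Brownian part. Thus $A-F=\int k'dM$ for some predictable $k$, that is,

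$$dA=(a-\lambda'k)\,dt+k'dN .$$

The continuous part of $A$ is nondecreasing, so $\lambda'k\le a$ a.e. By (7), $dN_j$ does not charge the predictable set $\{k_j\notin[0,F]\}$. This set is therefore null for $\lambda_jdt\otimes d\mathbf P$. After a change on a null set, $k(t)\in\mathcal K(t)$.

Adding $\mathbb E[Y(T);\tau>T]=\mathbb E[(1-F(T))Y(T)]$ gives (2). For uniqueness, take $Y=\xi\Delta N_j$ with $\xi$ bounded and predictable.

(ii) Put $\chi=k/F\in[0,1]^n$, with $\chi=0$ where $F=0$, and define

$$C(t)=F(t)\exp\Big(\int_t^T\lambda'\chi\,ds\Big)\prod_{t<s\le T}\big(1-\chi(s)'\Delta N(s)\big).$$

The product of the first two factors has derivative $(a-\lambda'k)\exp(\int_t^T\lambda'\chi\,ds)\ge0$. The last factor is nonnegative and nondecreasing in $t$, because the $N_j$ have no common jumps. Hence $C$ is right-continuous and nondecreasing, with $C(0)=0$ and $C(T)=F(T)$.

Let $U$ be uniform on $(0,1)$ and independent of $\mathcal G_T$. Put $\tau=\inf\{t\le T:C(t)\ge U\}$, with $\tau=T+1$ if the set is empty. Then $\tau>0$ and $\mathbf P(\tau\le t\mid\mathcal G_T)=C(t)$.

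For a stopping time $\eta\le T$, $C(\eta)$ is $F(\eta)$ times the terminal value of the stochastic exponential of $-\int_\eta^\cdot\chi'dM$. This exponential is a bounded martingale. Also, $\Delta C=C\,\chi'\Delta N$. Therefore

$$\mathbf P(\tau\le\eta\mid\mathcal G_\eta)=F(\eta),\qquad\mathbf P(\tau=\eta\mid\mathcal G_\eta)=k(\eta)'\Delta N(\eta).$$

So $\tau$ has conditional distribution $F$, and $\Delta A=k'\Delta N$ identifies $k$ as the process in (i). ∎

## Appendix B. Proof of Theorem 2

We begin with facts that also hold for random coefficients. Let $Q$ be adapted and absolutely continuous, with $Q(0)$ constant and $\dot Q$ bounded. Apply Itô's formula to $Qx^2$ and use (3) with $z=0$. This gives

$$\begin{aligned}\mathbb Ex(\bar\tau)^2={}&Q(0)x_0^2+\mathbb E\big[(1-F(T)-Q(T))x(T)^2\big]\\&+\mathbb E\int_0^T\big[(\dot Q+a)x^2+2x\pi'B+\pi'S\pi\big]dt.\end{aligned} \tag{8}$$

The local martingale terms have zero mean because $\mathbb E\sup x^2<\infty$ and $\pi$ is square integrable. Where $Q>0$, the integrand is at least $(\dot Q+a-H)x^2$, with equality for $\pi=-S^{-1}Bx(t-)$.

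Moreover, $H=\max_\phi R(\phi,k)$, where

$$R(\phi,k)=Q(2\phi'b-\phi'\Sigma\phi)+\sum_j\lambda_jk_j\big(2\phi'\theta^j-(\phi'\theta^j)^2\big). \tag{9}$$

Thus $H$ is convex in $k$, and

$$-a\le H-a\le\kappa^2Q. \tag{10}$$

Since $S\ge\delta QI$, the function $H$ is uniformly Lipschitz in $(Q,k)$ when $Q$ stays in a compact subset of $(0,\infty)$.

Now let the data be deterministic. By (10), solutions run backward from $1-F(T)$ stay between $\varepsilon\exp(-\int_0^T\kappa^2dt)$ and $1$. This gives existence and uniqueness of $Q_\pm$. For deterministic $k$, the same applies to

$$\dot Q^k=H(t,Q^k,k(t))-a,\qquad Q^k(T)=1-F(T). \tag{11}$$

By (8), $L_\tau=Q^k(0)$ for such $k$, and a bounded linear feedback attains it.

*The range.* For arbitrary predictable $k$, (8) with $Q=Q_-$ gives $L_\tau\ge Q_-(0)$.

Choose measurable optimizers $k_\pm(t)$ in the equations for $Q_\pm$. Let $\phi_+=S^{-1}B$, evaluated at $(Q_+,k_+)$. At this point $\nabla_kH=\nabla_kR(\phi_+,\cdot)$, and $R$ is affine in $k$. The first-order condition for $k_+$ therefore gives

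$$R(\phi_+,k)\ge H(t,Q_+,k_+)\qquad\text{for all }k\in\mathcal K(t).$$

With $Q=Q_+$ and $\pi=-\phi_+x(t-)$, the integrand in (8) is nonpositive. Hence $L_\tau\le Q_+(0)$.

As $k$ runs along the segment from $k_-$ to $k_+$, $Q^k(0)$ moves continuously from $Q_-(0)$ to $Q_+(0)$. Theorem 1(ii) realizes all these values.

*Degeneracy.* Let $o(t)\ge0$ be the oscillation of $H(t,Q_-(t),\cdot)$ on $\mathcal K(t)$. For some bounded function $c$,

$$\tfrac d{dt}(Q_+-Q_-)=c\,(Q_+-Q_-)-o .$$

So $Q_+(0)=Q_-(0)$ exactly when $o=0$ a.e. Clearly $o(t)=0$ if $a(t)\theta(t)=0$.

Conversely, suppose that $o(t)=0$ and $a(t)>0$. Outside a null set we have $F(t)>0$, so $se_j\in\mathcal K(t)$ for small $s>0$, where $e_j$ is the $j$-th unit vector. Put $\phi_0=\Sigma^{-1}b$ and $y=\phi_0'\theta^j$. The derivative of $H$ in $k_j$ at $k=0$ vanishes, so $y(2-y)=0$. Then $R(\phi_0,se_j)=H(t,Q_-,0)=H(t,Q_-,se_j)$, and $\phi_0$ maximizes $R(\cdot,se_j)$. The first-order condition in $\phi$ reads $(1-y)\theta^j=0$. As $y\in\{0,2\}$, we obtain $\theta^j=0$. ∎

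## Appendix C. Proof of Theorem 3

Write $g=g_{u,v}$ and

$$D=1-w^2+\beta(1-w)^2,\qquad G(s)=\int_0^s\frac{g(\beta)\,d\beta}{\beta(1-\beta)},\qquad\Psi(u,v)=G(q)-uK-v\ell .$$

We have $0\le g(\beta)\le\beta$. Multiplying $\beta$ by $c\ge1$ changes each ratio in (5) by a factor in $[1/c,c]$, so $g$ is continuous. Thus $G$ is $C^1$ on $(0,1)$ and locally Lipschitz on $[0,1)$.

**Step 1: a pointwise inequality.** Let $Q,F>0$, $\beta=F/(Q+F)$, $g=g(\beta)$ and $k\in\mathcal K(t)$. We claim that

$$(1-g)\frac{H-a}Q+g\frac aF\le(1+u)\kappa^2+v\lambda_* . \tag{12}$$

We may set $k_j=0$ whenever $\theta^j=0$, since this leaves $H$ unchanged. The sums in this step run over the remaining indices. The coefficient of $a$ in (12) is nonpositive because $g\le\beta$. So it suffices to treat $a=\lambda'k$.

Put $\kappa_0=\sigma'\Sigma^{-1}b$ and $\kappa_j=\sqrt{\lambda_j}(\theta^j)'\Sigma^{-1}b$. Then

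$$b=\sigma\kappa_0+\sum_j\sqrt{\lambda_j}\theta^j\kappa_j,\qquad\kappa^2=|\kappa_0|^2+\sum_j\kappa_j^2 .$$

Maximize (9) as though $\sigma'\phi$ and the numbers $\phi'\theta^j$ were independent variables. With $w_j=|\kappa_j|/\sqrt{\lambda_j}$, this gives

$$H\le Q|\kappa_0|^2+\sum_j\lambda_j\frac{(Qw_j+k_j)^2}{Q+k_j}.$$

For scalars $w$ and $s\ge0$,

$$\frac{(Qw+s)^2}{Q+s}-s=Q\Big[w^2-\frac s{Q+s}(1-w)^2\Big]. \tag{13}$$

Hence the left side of (12) is at most $|\kappa_0|^2+\sum_j\lambda_j\psi(w_j,k_j)$, where

$$\psi(w,s)=(1-g)\Big[w^2-\frac s{Q+s}(1-w)^2\Big]+g\frac sF .$$

This function is convex in $s\in[0,F]$. At the endpoints,

$$\psi(w,0)\le w^2,\qquad\psi(w,F)=w^2-\beta(1-w)^2+gD .$$

For $0\le w<1$, (5) gives $gD\le\beta(1-w)^2+uw^2+v$. For $w\ge1$ the same bound holds because $0\le g\le1$. Thus $\psi(w,s)\le(1+u)w^2+v$, which proves (12).

**Step 2: proof of (i) and (iv).** Fix $u,v\ge0$, and let $k$ be given by Theorem 1. Solve pathwise, forward in time,

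$$\dot Q=H(t,Q,k(t))-a,\qquad Q(0)=(1-q)e^{-K+\Psi(u,v)} .$$

If $Q$ reaches zero, keep it there. The process $Q$ is adapted, and $\dot Q$ is bounded by (10). The integrand in (8) is nonnegative while $Q>0$. Afterwards it equals

$$(a-\lambda'k)x^2+\sum_j\lambda_jk_j(x+\pi'\theta^j)^2\ge0 .$$

It remains to show that $Q(T)\le1-F(T)$ on paths where $Q$ stays positive.

Put $\Phi(Q,F)=\log Q+G\big(F/(Q+F)\big)$. Along such a path, $\Phi$ is absolutely continuous. On the initial interval where $F=0$, its derivative is $\kappa^2$. Where $F>0$, its derivative is the left side of (12). By (4),

$$\Phi(Q(T),F(T))\le\log Q(0)+(1+u)K+v\ell=\Phi(1-q,q).$$

The function $f\mapsto\Phi(1-f,f)=\log(1-f)+G(f)$ is nonincreasing, because $g(f)\le f$. Therefore

$$\Phi(Q(T),F(T))\le\Phi(1-F(T),F(T)).$$

Since $\partial_Q\Phi=(1-g)/Q>0$, we conclude that $Q(T)\le1-F(T)$. Now (8) gives $L_\tau\ge Q(0)$. Taking the supremum over $u,v$ yields $L_\tau\ge L$. The variance bound follows from Proposition 1 and the inequality $L<1$, proved in Step 5.

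For (iv), take $Q(t)=(1-F(t))\exp(-K+\int_0^t\kappa^2ds)$ in (8). When $k=0$, we have $\dot Q+a\ge\kappa^2Q=H$ and $Q(T)\le1-F(T)$.

**Step 3: the optimal multipliers for $K>0$.** Suppose that $0\le v<1$ and $u+v>0$. Let $\gamma=\gamma(\beta)$ be the unique root in $(v,1)$ of

$$(\gamma-v)(\gamma+u)=(u+v)\beta(1-\gamma). \tag{14}$$

The numerator in (5) minus $\gamma D$ equals

$$\beta(1-\gamma)(1-w)^2+(u+\gamma)w^2+v-\gamma .$$

By (14), this quadratic has minimum zero, attained at

$$w(\beta)=\frac{\gamma-v}{\gamma+u}\in(0,1).$$

Hence $g=\min\{\beta,\gamma\}$. From now on, $D$ is evaluated at $w(\beta)$. The envelope theorem gives $\partial_u\gamma=w^2/D$ and $\partial_v\gamma=1/D$.

The function $g$ is an infimum of affine functions of $(u,v)$ and is bounded by $\beta$. So $\Psi$ is upper semicontinuous, and $\Psi\le-\log(1-q)-uK-v\ell$. It therefore has a maximizer $(u,v)$. We claim that $0<v\le q$.

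- If $v\ge q$, then $g(\beta)=\beta$ on $(0,q]$. This rules out $v>q$.
- We have $g_{0,0}=0$, while (14) gives $g_{0,v}(\beta)/v\to\infty$ as $v\downarrow0$. By Fatou's lemma, $(0,0)$ is not a maximizer.
- If $u>0$ and $v=0$, then (14) gives $\gamma<\beta$, so $\partial_vg=1/D\ge1/2$. Since $\int_0^qd\beta/\beta=\infty$, Fatou's lemma shows that the right derivative of $\Psi$ in $v$ is $+\infty$.

This proves the claim.

For $0<v<1$, (14) shows that $\gamma(\beta)<\beta$ exactly when $\beta>\beta_0$, where $\beta_0$ is the positive root of

$$(1+u+v)\beta^2-2v\beta-uv=0 .$$

Near the maximizer, $g=\beta$ for $\beta\le v/2$, and $g$ is uniformly Lipschitz in $(u,v)$ for $\beta\in[v/2,q]$. We may thus differentiate under the integral. The first-order conditions give $\beta_0<q$ and

$$\int_{\beta_0}^q\frac{d\beta}{\beta(1-\beta)D}=\ell,\qquad K_1:=\int_{\beta_0}^q\frac{w^2\,d\beta}{\beta(1-\beta)D}\le K,\qquad u(K-K_1)=0. \tag{15}$$

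Substituting $\gamma=[\beta(1-w)^2+uw^2+v]/D$ into $\Psi$ and using (15), we obtain

$$L=\frac{1-q}{1-\beta_0}\,e^{-K+\mathcal I},\qquad\mathcal I=\int_{\beta_0}^q\frac{(1-w)^2}{(1-\beta)D}\,d\beta . \tag{16}$$

**Step 4: the extremal model for $K>0$.** After a linear change of time, we may take $T=3$. Solve

$$\dot\beta=\ell\beta(1-\beta)D,\qquad\beta(2)=\beta_0 .$$

By (15), $\beta(3)=q$. Take $r=0$, $\lambda\equiv\ell$ and the following data.

| Period | $\sigma$ | $\theta$ | $b$ | $F(t)$ | $k(t)$ |
|---|---|---|---|---|---|
| $[0,1]$ | $1$ | $0$ | $\sqrt{K-K_1}$ | $0$ | $0$ |
| $(1,2]$ | $1$ | $0$ | $0$ | $qe^{-\ell}(t-1)$ | $0$ |
| $(2,3]$ | $0$ | $1$ | $\ell w(\beta(t))$ | $qe^{-\ell(3-t)}$ | $F(t)$ |

Then $k(t)\in\mathcal K(t)$, and Theorem 1(ii) supplies the exit time. Explicitly, an independent coin decides with probability $q$ that exit occurs before $T$. In that case exit takes place at the last jump in $(2,3]$, or at a uniform time in $(1,2)$ if there is no such jump.

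Assumptions 1–3 hold, and (4) holds with three equalities. In the last period the return is $dN-\ell(1-w)\,dt$, with $1-w$ bounded away from zero. Girsanov's theorem therefore gives an equivalent martingale measure.

On $[2,3]$, put $Q=F(1-\beta)/\beta$. Then $Q(3)=1-q$ and, by (13),

$$\dot Q/Q=\ell(1-D)=\ell\big[w^2-\beta(1-w)^2\big]=(H-a)/Q .$$

So $Q$ solves (11) there, and $Q(2)=(1-q)e^{-K_1+\mathcal I}$. Continuing (11) backward gives

$$Q(1)=Q(2)+F(2)=\frac{Q(2)}{1-\beta_0},\qquad Q(0)=e^{-(K-K_1)}Q(1).$$

By (16), $L_\tau=Q(0)=L$. The feedback of Appendix B attains $L_\tau$, and multiples of its gain attain the frontier in Proposition 1. This proves (ii) for $K>0$.

**Step 5: the case $K=0$, and (iii).** Put $s_0=\sqrt{1-q^2+q^2e^{-2\ell}}$, and use the same table with $b\equiv0$. On $[2,3]$, the solution of (11) is $\sqrt{1-q^2+F^2}-F$. Hence $L_\tau=s_0$, and Step 2 gives $L(0,q,\ell)\le s_0$.

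For the reverse inequality, take $\beta_0=qe^{-\ell}/s_0<q$ and $v=\beta_0^2$, and let $u\to\infty$. By (14), $g$ tends to $\beta$ for $\beta\le\beta_0$ and to $(\beta+v)/(1+\beta)$ for $\beta>\beta_0$. Also,

$$\int_{\beta_0}^q\frac{d\beta}{\beta(1-\beta^2)}=\Big[\log\frac\beta{\sqrt{1-\beta^2}}\Big]_{\beta_0}^q=\ell .$$

Dominated convergence now gives

$$L(0,q,\ell)\ge\frac{1-q}{1-\beta_0}\exp\int_{\beta_0}^q\frac{d\beta}{1-\beta^2}=\sqrt{\frac{1-q^2}{1-\beta_0^2}}=s_0 .$$

This proves the closed form, and (ii) for $K=0$. Finally, the choice $(u,v)=(0,q)$ in (6) gives $L\ge e^{-K-q\ell}$, and dropping the term $-uK$ gives $L\le e^{-K}L(0,q,\ell)$. ∎

## Appendix D. Proof of Theorem 4

The three listed facts in Appendix A, and hence (7), hold in any filtration. Since $F$ is continuous and nondecreasing, it is the compensator of $A$. Put $Q=\sqrt{1-q^2+F^2}-F$. Then

$$Q>0,\qquad Q(T)\le1-F(T),\qquad dQ+dF=\frac F{Q+F}\,dF .$$

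Integration by parts and compensation give

$$\mathbb E[Q(T)X(T)^2]=Q(0)X(0)^2+\mathbb E\int_0^TX_-^2\,dQ+\mathbb E\int_0^TQ\,d[X],$$

$$\mathbb E\int_0^TX^2dA=\mathbb E\int_0^TX_-^2\,dF+\mathbb E\sum_{t\le T}\big(2X_-\Delta X+(\Delta X)^2\big)\Delta A .$$

All terms are integrable, since $\mathbb E\int_0^T(X^2+X_-^2)\,dA\le2\mathbb E\sup X^2<\infty$. Add the two identities and discard the continuous part of $[X]$. This yields

$$\begin{aligned}\mathbb EX(\bar\tau)^2\ge{}&Q(0)X(0)^2+\mathbb E\int_0^T\frac{FX_-^2}{Q+F}\,dF\\&+\mathbb E\sum_{t\le T}\big[2X_-\Delta X\Delta A+(Q+\Delta A)(\Delta X)^2\big].\end{aligned}$$

By completing the square and using (7), each summand is at least

$$-\frac{X_-^2(\Delta A)^2}{Q+\Delta A}\ge-\frac{FX_-^2}{Q+F}\,\Delta A .$$

By compensation, the expected sum is at least $-\mathbb E\int_0^T\frac{FX_-^2}{Q+F}\,dF$. Therefore

$$\mathbb EX(\bar\tau)^2\ge\sqrt{1-q^2}\,X(0)^2 .$$

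Apply this to $1+c(X-X(0))$ and minimize over $c$, as in Proposition 1, to obtain the stated inequality.

In the models of Appendix C, Step 5, wealth is a martingale, $F$ is deterministic, and $L_\tau\downarrow\sqrt{1-q^2}$ as $\ell\to\infty$. So the constant is optimal. ∎

## References

1. Markowitz H. Portfolio selection. J Finance, 1952, 7: 77–91
2. Zhou X Y, Li D. Continuous-time mean-variance portfolio selection: a stochastic LQ framework. Appl Math Optim, 2000, 42: 19–33
3. Lim A E B. Mean-variance hedging when there are jumps. SIAM J Control Optim, 2005, 44: 1893–1922
4. Blanchet-Scalliet C, El Karoui N, Jeanblanc M, et al. Optimal investment decisions when time-horizon is uncertain. J Math Econ, 2008, 44: 1100–1113
5. Yu Z. Continuous-time mean-variance portfolio selection with random horizon. Appl Math Optim, 2013, 68: 333–359
6. Lv S, Wu Z, Yu Z. Continuous-time mean-variance portfolio selection with random horizon in an incomplete market. Automatica, 2016, 69: 176–180
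7. Wang H Y, Wu Z. Mean-variance portfolio selection with discontinuous prices and random horizon in an incomplete market. Sci China Inf Sci, 2020, 63: 179202
8. Nikeghbali A, Yor M. A definition and some characteristic properties of pseudo-stopping times. Ann Probab, 2005, 33: 1804–1824
9. Aksamit A, Li L. Projections, pseudo-stopping times and the immersion property. arXiv:1409.0298
10. Aksamit A, Choulli T, Jeanblanc M. Thin times and random times' decomposition. arXiv:1605.03905
11. Li L, Rutkowski M. Random times and multiplicative systems. Stoch Process Appl, 2012, 122: 2053–2077
12. Jeanblanc M, Li L. Characteristics and constructions of default times. SIAM J Financ Math, 2020, 11: 720–749
13. Kharroubi I, Lim T, Ngoupeyou A. Mean-variance hedging on uncertain time horizon in a market with a jump. arXiv:1206.3693
14. Jacod J, Shiryaev A N. Limit Theorems for Stochastic Processes. 2nd ed. Berlin: Springer, 2003
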